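\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\filtr}{\mathcal{F}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\dk}{d_{\mathrm K}}
\newcommand{\dc}{d_{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\title{The Exact Inference Complexity of Averaged Stochastic Gradient Descent and of General First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
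\begin{document}
\maketitle

\begin{abstract}
For Polyak--Ruppert averaged stochastic gradient descent with step sizes of order $k^{-\gamma}$, the error of Gaussian approximation with the limiting covariance is known to have sharp order $n^{1/2-\gamma}+n^{\gamma-1}$, which is $n^{-1/4}$ at best. We remove the restriction on the step sizes, and then the restriction on the algorithm. For smooth, strongly convex problems in any fixed dimension, the optimal worst-case error has order $n^{-1/4}$ among nonincreasing schedules, $n^{-1/3}$ among all deterministic schedules, and $n^{-1/2}\log n$ among all stochastic first-order methods. We also find the number of gradients needed to make both this error and the error of estimating the limiting covariance at most $\eps$. In the same three classes it has exact order $\eps^{-6}$, $\eps^{-16/3}\log^{2/3}(1/\eps)$, and $\eps^{-5}$. Thus a change of step sizes alone overcomes both the $n^{-1/4}$ and the $\eps^{-6}$ lower bounds known for polynomial schedules, whereas $\eps^{-5}$ is an information-theoretic limit.
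\end{abstract}

\section{Introduction}
We ask how many stochastic gradients are needed for accurate Gaussian inference about the minimizer $\theta^\star$ of a smooth, strongly convex function $f:\rset^d\to\rset$. Let $(Z_k)_{k\ge1}$ be i.i.d.\ and $\PE F(\theta,Z_1)=\nabla f(\theta)$. Stochastic gradient descent (SGD) and its Polyak--Ruppert average are given by
\begin{equation}\label{eq:sgd}
 \theta_k=\theta_{k-1}-\alpha_kY_k,\qquad Y_k=F(\theta_{k-1},Z_k),\qquad
 \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k .
\end{equation}
For slowly decreasing steps, the limit theorem of \citet{ruppert} and \citet{pj} reads
\[
 \sqrt n(\bar\theta_n-\theta^\star)\xrightarrow{\mathrm d}N(0,\Sigma_\infty),\qquad
 \Sigma_\infty=G^{-1}VG^{-1},
\]
with $G=\nabla^2f(\theta^\star)$ and $V=\Cov F(\theta^\star,Z_1)$. The convex distance between the two sides bounds the coverage error of convex confidence regions calibrated by the limit law. In practice $\Sigma_\infty$ must be estimated as well.

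For $\alpha_k=c_0(k+k_0)^{-\gamma}$ and $1/2<\gamma<1$, \citet{sheshukova} bound this distance by a multiple of
\begin{equation}\label{eq:known}
 n^{1/2-\gamma}+n^{\gamma-1}.
\end{equation}
The main theorem of \citet{bns} shows that \eqref{eq:known} is attained on a scalar example. They deduce that such schedules need order $\eps^{-4}$ iterations for Gaussian accuracy $\eps$. They also show that at least order $\eps^{-6}$ iterations are needed if $\Sigma_\infty$ is to be estimated from the trajectory to the same accuracy, and they do not give a matching upper bound. These results leave open whether the obstruction lies in the polynomial schedule, in averaged SGD, or in the information carried by the gradients. We separate the three possibilities and obtain matching bounds for each.

The paper makes three contributions.
\begin{enumerate}
\item We prove an explicit lower bound on the worst-case Gaussian approximation error for every deterministic schedule in the usual stability range. It is sharp for small steps with bounded averaging weights, and it reduces to \eqref{eq:known} for polynomial steps (Theorem~\ref{thm:schedule}). The rate $n^{-1/4}$ cannot be improved by nonincreasing schedules, nor by schedules that ignore the horizon. The optimal rate over all schedules is $n^{-1/3}$, attained by steps that first decrease and then increase (Corollary~\ref{cor:rates}).

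\item Over all adaptive, randomized first-order methods and all estimators, the optimal rate is $n^{-1/2}\log n$ (Theorem~\ref{thm:all}). In particular, no method has the classical Berry--Esseen rate uniformly over the class. The proof shows that an accurate Gaussian approximation forces the query points to concentrate near $\theta^\star$.

\item We determine, up to constants, the number of gradients needed for Gaussian accuracy $\eps$ together with relative covariance accuracy $\rho$ (Theorem~\ref{thm:complexity}). It is the sum of the first two entries in each row below.
\end{enumerate}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{llll}
\hline
Class & Gaussian accuracy & Covariance accuracy & Total at $\rho=\eps$\\
\hline
Nonincreasing schedules & $\eps^{-4}$ & $\eps^{-2}\rho^{-4}$ & $\eps^{-6}$\\
Deterministic schedules & $\eps^{-3}$ & $\eps^{-4/3}\log^{2/3}(1/\eps)\,\rho^{-4}$ & $\eps^{-16/3}\log^{2/3}(1/\eps)$\\
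First-order methods & $\eps^{-2}\log^2(1/\eps)$ & $\eps^{-1}\rho^{-4}$ & $\eps^{-5}$\\
\hline
\end{tabular}
\end{center}
Our lower bounds are worst-case statements over a model class in which the minimizer is unknown, whereas the main theorem of \citet{bns} treats one model and has explicit constants. We do not track the dependence on $d$. As in that paper, the joint criterion controls two errors separately, and it is not a lower bound on coverage after studentization.

\subsection{Related work}
\paragraph{Gaussian approximation for stochastic approximation.}
Our upper bounds, like those of \citet{sheshukova}, rest on the inequality of \citet{sz} for nonlinear statistics. \citet{cyz} improve its dependence on the dimension. In linear stochastic approximation with independent noise there is no curvature bias, and \citet{butyrin} obtain the sharp rate $n^{\gamma-1}$, equal to $n^{-1/2}$ at $\gamma=1/2$. By Theorem~\ref{thm:all}, this last rate does not extend to the nonlinear class. \citet{zx} give examples for the two terms of \eqref{eq:known} in Wasserstein distance, again with polynomial steps. The idea of detecting the curvature bias with a monotone test function, which we use in Theorem~\ref{thm:schedule}, comes from \citet{bns}.

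\paragraph{Covariance estimation.}
For polynomial steps, \citet{nihuo} identify the minimax rate $n^{-(1-\gamma)/2}$ for estimating $\Sigma_\infty$ from one trajectory. Their lower bound compares nearby curvatures, and their estimator regresses increments on iterates. We use a localized version of that comparison and moment estimators in the same spirit. Estimating a slope by finite differences within stochastic approximation goes back to \citet{venter}. Cyclic steps are common in optimization \citep{sgdr}. Our cycles are designed to gain information about $G$ while adding little bias to the average.

\paragraph{Information lower bounds and adaptive design.}
\citet{rr} study the information accumulated by gradient queries, and \citet{dr} establish the asymptotic optimality of $\Sigma_\infty$. The logarithm in Theorem~\ref{thm:all} reflects the logarithmic design cost $\sum_k|\theta_k-\theta^\star|^2$ studied by \citet{lr}. Conflicts between such a cost and estimation accuracy are known for bandits \citep{slw}. Here no cost constraint is imposed: Lemma~\ref{lem:local} derives one from Gaussian accuracy. The second half of our optimal method is dual averaging \citep{nesterov}, run with increasing gains.

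\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, or the cardinality of a set, and $\norm X_p=(\PE|X|^p)^{1/p}$. The convex distance $\dc$ is the largest difference of probabilities over convex Borel sets, and $\dk$ is the Kolmogorov distance. For real $X,X'$ and monotone $\psi:\rset\to[0,1]$,
\begin{equation}\label{eq:test}
 |\PE\psi(X)-\PE\psi(X')|\le\dk(X,X').
\end{equation}
The standard normal distribution function is $\Phi$. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $d$ and the parameters in \eqref{eq:parameters}. By $O_{L^p}(a)$ we mean a random quantity with $L^p$ norm at most $Ca$.

\section{Main results}
Fix the dimension $d\ge1$ and parameters
\begin{equation}\label{eq:parameters}
 0<\mu\le\tfrac12,\quad L_1\ge\tfrac32,\quad L_2\ge0,\quad L_3\ge\tfrac12,\quad
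 0<\nu\le1,\quad \tau\ge(d^2+2d)^{1/4}.
\end{equation}
The numerical restrictions ensure that the examples below belong to the model class. We use multivariate versions of the conditions in \citet{bns}, beginning with the objective.

\begin{assumption}\label{ass:f}
The function $f$ is of class $C^2$, its minimizer satisfies $|\theta^\star|\le1$, and for all $x,y\in\rset^d$,
\[
 \mu I\preceq\nabla^2f(x)\preceq L_1I,\qquad |\nabla^2f(x)-\nabla^2f(y)|\le L_3|x-y|.
\]
\end{assumption}

The noise may depend on the query point and needs only four moments.

\begin{assumption}\label{ass:noise}
The variables $Z_k$ are i.i.d.\ copies of $Z$, and $F(x,Z)=\nabla f(x)+\eta(Z)+g(x,Z)$. Here $\eta(Z)$ and $g(x,Z)$ are centered, $g(\theta^\star,Z)=0$, and
\[
 V=\Cov\eta(Z)\succeq\nu I,\qquad \norm{\eta(Z)}_4\le\tau,\qquad
 \norm{g(x,Z)-g(y,Z)}_4\le L_2|x-y|.
\]
\end{assumption}

Let $\mathcal M$ be the class of models satisfying \ref{ass:f} and \ref{ass:noise}. For $d=1$ and $L_2\ge3/2$, it contains all examples of \citet{bns}.

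A \emph{first-order method} with budget $n$ queries points $\theta_0,\dots,\theta_{n-1}$ and receives $Y_k=F(\theta_{k-1},Z_k)$. Each query, and the final outputs $\hat\theta$ and $\widehat\Sigma$, are measurable functions of the earlier answers and an independent random seed. The method may depend on $n$, on the target accuracy, and on \eqref{eq:parameters}. Its Gaussian approximation error is
\[
 \Delta_n=\sup_{M\in\mathcal M}\dc\bigl(\sqrt n(\hat\theta-\theta^\star),N(0,\Sigma_\infty)\bigr).
\]
Averaged SGD is the following special case.

\begin{assumption}\label{ass:steps}
The queries follow \eqref{eq:sgd} from $\theta_0=0$, and $\hat\theta=\bar\theta_n$. The schedule $\alpha_1,\dots,\alpha_n\in(0,1/(2L_1)]$ is deterministic and may depend on $n$.
\end{assumption}

Our constructions use steps no larger than
\[
 \alpha_\star=\min\{1/(2L_1),\ \mu/(2\mu^2+80L_2^2)\}.
\]

\subsection{The examples}
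Call $b:\rset\to\rset$ \emph{admissible} if $\mu\le b'\le L_1$, the derivative $b'$ is $\frac12$-Lipschitz, and $b(t)=0$ for some $t\in[-1,1]$. Then
\[
 F(x,Z)=(b(x_1),x_2,\dots,x_d)+Z,\qquad Z\sim N(0,I),
\]
defines a model in $\mathcal M$ with $\Sigma_\infty=\operatorname{diag}(b'(t)^{-2},1,\dots,1)$. All our lower bounds use these models. The noise in the last $d-1$ coordinates can be treated as part of the seed. In the lower-bound proofs we therefore keep only first coordinates and write
\[
 Y_k=b(\theta_{k-1})+\xi_k,\qquad \xi_k\overset{\text{i.i.d.}}\sim N(0,1).
\]
Half-spaces are convex, so the Kolmogorov distance between $b'(t)\sqrt n(\hat\theta-t)$ and $N(0,1)$ is at most $\Delta_n$.

\subsection{Polyak--Ruppert averaging with arbitrary step sizes}
For a curvature $h\in[\mu,L_1]$, put
\[
 P_{i,k}(h)=\prod_{\ell=i+1}^k(1-h\alpha_\ell),\qquad
 A_i(h)=\sum_{k=i}^{n-1}P_{i,k}(h),\qquad Q_i(h)=\alpha_iA_i(h).
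\]
These quantities are nonincreasing in $h$, and we omit the argument when $h=1$. Since $A_n(h)=0$ and $A_{i-1}(h)=1+(1-h\alpha_i)A_i(h)$,
\begin{equation}\label{eq:telescope}
 hQ_i(h)-1=A_i(h)-A_{i-1}(h),\qquad 1\le i\le n.
\end{equation}
Define
\[
 S_n=\sum_{k=1}^n\alpha_k,\qquad T_n=A_0(\mu)\ge1,\qquad
 D_n=\max_{\mu\le h\le L_1}\sum_{i=1}^n(hQ_i(h)-1)^2 .
\]
They measure the curvature bias, the memory of the starting point, and the excess variance. Our first theorem shows that no schedule can make these effects cancel uniformly over $\mathcal M$.

\begin{theorem}\label{thm:schedule}
For every $n\ge1$ and every schedule satisfying \ref{ass:steps},
\begin{equation}\label{eq:main}
 \Delta_n\gtrsim\min\left\{1,\ \frac{S_n+T_n}{\sqrt n}+\frac{D_n}n\right\}.
\end{equation}
If $\max_k\alpha_k\le\alpha_\star$ and $\max_kQ_k(\mu)\le K$, the reverse inequality holds with a constant that also depends on $K$.
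\end{theorem}
\begin{proof}
For the lower bound we may assume that $\eps=\Delta_n$ is below a small constant.

First take $b(x)=h(x-1)$. Then $h\sqrt n(\bar\theta_n-1)$ is Gaussian with mean $m=-hA_0(h)/\sqrt n$. By \eqref{eq:telescope}, its variance is
\[
 s^2=\frac1n\sum_{i=1}^nh^2Q_i(h)^2=1-\frac{2A_0(h)}n+\frac1n\sum_{i=1}^n(hQ_i(h)-1)^2 .
\]
Comparing its distribution function with $\Phi$ at $\pm1$ gives $(\pm1-m)/s=\pm1+O(\eps)$. Hence $|m|+|s^2-1|\lesssim\eps$. This holds for all $h\in[\mu,L_1]$, so
\begin{equation}\label{eq:TD}
 T_n\lesssim\eps\sqrt n,\qquad D_n\lesssim\eps n .
\end{equation}

Next let $U_k$ be the iterates for $b(x)=x$, and set
\begin{equation}\label{eq:vB}
 v_k=\PE U_k^2=\sum_{i=1}^k\alpha_i^2P_{i,k}^2\le1,\qquad B_n=\sum_{i=1}^nQ_iv_{i-1}.
\end{equation}
Let $\theta_k$ be the iterates, driven by the same noise, for the admissible function
\[
 b(x)=x+r(x),\qquad r(x)=\tfrac12\bigl(\sqrt{1+x^2}-1\bigr)\mathbf 1\{x<0\}.
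\]
Both models have minimizer zero and limiting variance one. Since $r\ge0$,
\[
 \theta_k=U_k-\sum_{i=1}^k\alpha_iP_{i,k}\,r(\theta_{i-1})\le U_k .
\]
The function $r$ is nonincreasing, so $r(\theta_k)\ge r(U_k)$. With $W=n^{-1/2}\sum_{k<n}U_k$ we obtain
\[
 \sqrt n\,\bar\theta_n\le W-X,\qquad X=\frac1{\sqrt n}\sum_{i=1}^nQ_i\,r(U_{i-1})\ge0 .
\]
We have $r(x)\le x^2/4$ everywhere and $r(x)\ge x^2/5$ on $[-1,0]$. Since $U_k\sim N(0,v_k)$ with $v_k\le1$, it follows that $\PE X\ge c\beta$ and $\norm X_2\le\beta$, where $\beta=B_n/\sqrt n$.

The Paley--Zygmund inequality gives $\PP(X\ge c\beta/2)\ge p$ for a numerical $p>0$. The law of $W$ is within $\eps$ of $N(0,1)$, so $\PP(|W|>C)\le p/2$ for a numerical $C$ and small $\eps$. Applying \eqref{eq:test} to both models,
\[
 2\eps\ge\PE\bigl[\Phi(W)-\Phi(W-X)\bigr]\gtrsim\min\{1,\beta\}.
\]
Thus $\beta\lesssim\eps$. The deterministic inequality $S_n\lesssim B_n+T_n$ of Lemma~\ref{lem:det} now yields
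\begin{equation}\label{eq:BS}
 B_n+S_n\lesssim\eps\sqrt n .
\end{equation}
Together, \eqref{eq:TD} and \eqref{eq:BS} prove \eqref{eq:main}.

For the upper bound, the sequence $w_k$ in \eqref{eq:w} satisfies
\[
 1\le\sum_{k<n}w_k=T_n+\sum_{i=1}^n\alpha_iQ_i(\mu)\le T_n+KS_n .
\]
The claim follows from Lemma~\ref{lem:upper}.
\end{proof}

Optimizing \eqref{eq:main} gives two different rates, according to the freedom allowed in the schedule.

\begin{corollary}\label{cor:rates}
Assume \ref{ass:steps}.
\begin{enumerate}
\item[(a)] The infimum of $\Delta_n$ over nonincreasing schedules has order $n^{-1/4}$.
\item[(b)] If one sequence $(\alpha_k)_{k\ge1}$, monotone or not, is used for all horizons, then for every $N\ge1$ we have $\max_{N\le n\le2N}\Delta_n\gtrsim N^{-1/4}$.
\item[(c)] The infimum of $\Delta_n$ over all schedules has order $n^{-1/3}$. This order is attained by
\begin{equation}\label{eq:mirror}
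 \frac1{\alpha_k}=\frac1{\alpha_\star}+\frac\mu2\min\{k,n-k\}^{5/6}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
For (b), let $\eps$ denote the maximum, which we may assume small. By \eqref{eq:main}, $J=\lceil2S_{2N}\rceil\lesssim\eps\sqrt N$, and in particular $J\le N$. The range $(N,2N]$ contains $J$ disjoint windows of length $\lfloor N/J\rfloor$. In one of them the steps sum to at most $1/2$. At its right endpoint $n$, Lemma~\ref{lem:det}(iii) gives
\[
 \eps\gtrsim D_n/n\gtrsim1/J\gtrsim1/(\eps\sqrt N).
\]
This proves (b).

For a nonincreasing schedule, the last $\lfloor n/\lceil2S_n\rceil\rfloor$ steps sum to at most $1/2$. Since also $D_n\ge1$, we get $D_n\gtrsim n/(1+S_n)$. With \eqref{eq:main} this is the lower bound in (a).

Now let $\alpha_k=c_0(k+k_0)^{-\gamma}\le\alpha_\star$, and allow constants to depend on $c_0,k_0,\gamma$. Lemma~\ref{lem:regular} applies from a fixed index on, and $A_{i-1}(\mu)\le1+A_i(\mu)$ covers the earlier indices. Thus $T_n$ and the weights $Q_k(\mu)$ are bounded, $S_n\asymp n^{1-\gamma}$, and $D_n\asymp n^\gamma$. Theorem~\ref{thm:schedule} recovers the order \eqref{eq:known}, and $\gamma=3/4$ completes (a).

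For any schedule, Lemma~\ref{lem:det}(ii) gives
\[
 \frac{S_n+T_n}{\sqrt n}+\frac{D_n}n\ge\frac{1+S_n}{\sqrt n}+\frac1{(1+S_n)^2}\ge n^{-1/3}.
\]
For \eqref{eq:mirror} we have $S_n\lesssim n^{1/6}$. Lemma~\ref{lem:regular} gives $Q_k(\mu)\le2/\mu$, hence $T_n\lesssim1$, and also $D_n\lesssim1+\sum_{k\le n}k^{-1/3}\lesssim n^{2/3}$. This proves (c).
\end{proof}

\subsection{Arbitrary first-order methods}
We now drop \ref{ass:steps}. The following method turns out to be optimal. Set
\[
 \lambda=\frac\mu8,\qquad k_0=\Bigl\lceil\frac1{\lambda\alpha_\star}\Bigr\rceil,\qquad
 m=\lfloor n/2\rfloor,\qquad \alpha_k=\frac1{\lambda(k_0+\min\{k,n-k\})}.
\]
Start from $\theta_0=0$, iterate
\begin{equation}\label{eq:anchored}
 \theta_k=\theta_{k-1}-\alpha_kY_k\quad(k\le m),\qquad
 \theta_k=\theta_m-\alpha_k\sum_{i=1}^kY_i\quad(k>m),
\end{equation}
and return $\hat\theta=\bar\theta_n$. The second half drives the sum of all observed gradients to a value of constant order.

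\begin{theorem}\label{thm:all}
For every $n\ge1$, the infimum of $\Delta_n$ over all first-order methods has order $n^{-1/2}\log(en)$. This order is attained by \eqref{eq:anchored}.
\end{theorem}

The lower bound rests on the next lemma. An estimator whose law is close to the efficient Gaussian must receive almost full information about a shift of the minimizer by $n^{-1/2}$. Such a shift can be produced by changing the gradient essentially only within distance $n^{-1/4}$ of the minimizer, so the queries have to stay there.

\begin{lemma}\label{lem:local}
Suppose a first-order method has $\Delta_n\le\eps$. Let $\delta=n^{-1/2}$ and $t\in[-1,0]$. In the model $b(x)=x-t$, with probability at least $9/10$,
\[
 R_n(t):=\sum_{k=0}^{n-1}\min\{(\theta_k-t-\delta)^2,\delta\}\le C\eps\sqrt n .
\]
\end{lemma}
\begin{proof}
Let $\phi(y)=e^{-y^2/4}$, and let $\PP_0,\PP_1$ be the laws corresponding to
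\[
 b_0(x)=x-t,\qquad b_1(x)=x-t-\delta\,\phi\bigl((x-t-\delta)/\sqrt\delta\bigr).
\]
Since $|\phi'|,|\phi''|\le1/2$, the function $b_1$ is admissible. It vanishes at $t+\delta$ with slope one. Hence, under $\PP_j$, the variable $X=\sqrt n(\hat\theta-t)-\frac12$ is within Kolmogorov distance $\eps$ of $N(j-\frac12,1)$.

For $k\le n$ put $a_k=b_0(\theta_{k-1})-b_1(\theta_{k-1})$ and $y_k=b_0(\theta_{k-1})-Y_k$. Given the seed and the past, $y_k\sim N(ja_k,1)$ under $\PP_j$. Define $a_{n+1}\in[0,1]$ by $\sum_{k=1}^{n+1}a_k^2=1$. The inequality $1-\phi(y)^2\ge\min\{y^2,1\}/3$ gives
\begin{equation}\label{eq:deficit}
 a_{n+1}^2\ge\frac{R_n(t)}{3\sqrt n}.
\end{equation}
Add one fictitious observation $y_{n+1}$ with conditional law $N(ja_{n+1},1)$. The log-likelihood ratio after $k$ observations is
\[
 \Lambda_k=\sum_{i=1}^k(a_iy_i-a_i^2/2).
\]
For real $s$, the process $\exp\{\mathrm is\sum_{i\le k}a_i(y_i-ja_i)+\frac{s^2}2\sum_{i\le k}a_i^2\}$ is a bounded $\PP_j$-martingale. Taking its expectation at time $n+1$ shows that $\Lambda_{n+1}\sim N(j-\frac12,1)$ under $\PP_j$.

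Now draw the index $\mathsf J$ of the model uniformly from $\{0,1\}$, and let $\sigma(x)=1/(1+e^{-x})$. The posterior mean of $\mathsf J$ after $k$ observations is $\sigma(\Lambda_k)$. Conditional expectations are orthogonal projections, and $X$ does not use $y_{n+1}$. Therefore
\begin{align*}
 \PE\bigl(\sigma(\Lambda_{n+1})-\sigma(\Lambda_n)\bigr)^2
 &=\PE(\mathsf J-\sigma(\Lambda_n))^2-\PE(\mathsf J-\sigma(\Lambda_{n+1}))^2\\
 &\le\PE(\mathsf J-\sigma(X))^2-\PE(\mathsf J-\sigma(\Lambda_{n+1}))^2\le\eps .
\end{align*}
The last step is \eqref{eq:test}, applied under each $\PP_j$ to $\psi=(j-\sigma)^2$. The same expectation under $\PP_0$ is thus at most $2\eps$.

Under $\PP_0$, the variable $y_{n+1}$ is standard normal and independent of the past. If $y_{n+1}\in[-2,-1]$, then $a_{n+1}\le\Lambda_n-\Lambda_{n+1}\le5/2$. Since $\sigma'$ is bounded below on compact sets,
\[
 \PE_0\bigl[a_{n+1}^2\mathbf 1\{|\Lambda_n|\le10\}\bigr]\lesssim\eps .
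\]
Also $\PE_0\Lambda_n^2\le9/4$, so $\PP_0(|\Lambda_n|>10)\le1/20$. Markov's inequality and \eqref{eq:deficit} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The upper bound is Lemma~\ref{lem:anchored}. For the lower bound, write $\PP_t$ for the law under $b(x)=x-t$, and put
\[
 s_k=\frac1{8\sqrt k},\qquad \mathcal E_k(t)=\{|\theta_{k-1}-t-\delta|<s_k/2\},\qquad p_k(t)=\PP_t(\mathcal E_k(t)).
\]
Consider the laws of the seed and the first $k-1$ answers under $t$ and $t+s_k$. Their relative entropy is $(k-1)s_k^2/2$, so by Pinsker's inequality their total variation distance is at most $1/16$. The events $\mathcal E_k(t)$ and $\mathcal E_k(t+s_k)$ are disjoint. Thus $p_k(t)+p_k(t+s_k)\le17/16$, and
\[
 \int_{-1}^0p_k(t)\,dt\le\frac{17}{32}+s_k\le\frac34 .
\]
Define
\[
 H=\sum_{\sqrt n\le k\le n}\frac1k\gtrsim\log(en),\qquad
 \Xi(t)=\sum_{\sqrt n\le k\le n}\frac{\mathbf 1\{\mathcal E_k(t)^c\}}k\le H .
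\]
For some $t\in[-1,0]$ we have $\PE_t\Xi(t)\ge H/4$, and hence $\PP_t(\Xi(t)\ge H/8)\ge1/7$. Moreover $R_n(t)\ge\Xi(t)/256$, since $s_k^2/4\le\delta$ for $k\ge\sqrt n$. As $1/7+9/10>1$, Lemma~\ref{lem:local} gives $H\lesssim\Delta_n\sqrt n$.
\end{proof}

\section{Exact inference complexity}
We now require the method to estimate $\Sigma_\infty$ too, and measure this by
\[
 r_n=\sup_{M\in\mathcal M}\frac{\PE_M|\widehat\Sigma-\Sigma_\infty|}{|\Sigma_\infty|}.
\]
Let $\mathfrak N_{\rm all}(\eps,\rho)$ be the smallest budget $n$ for which some first-order method has $\Delta_n\le\eps$ and $r_n\le\rho$. Define $\mathfrak N_{\rm det}$ in the same way under \ref{ass:steps}, and $\mathfrak N_{\rm mon}$ under \ref{ass:steps} with nonincreasing steps. Under \ref{ass:steps} the answers can be read off from $(\theta_0,\dots,\theta_n)$. The last two classes therefore use the trajectory observation model of \citet{nihuo} and \citet{bns}.

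\subsection{The information needed to estimate the covariance}
Gaussian accuracy keeps the queries near the minimizer. The next lemma shows that covariance estimation pushes them away from it.

\begin{lemma}\label{lem:explore}
Suppose a first-order method has $r_n\le\rho$, and $u=40\sqrt d\,\rho\le1$. In the model $b(x)=x$, with probability at least $1/2$,
\begin{equation}\label{eq:explore}
 \sum_{k=0}^{n-1}\min\{\theta_k^2,u^2\}>u^{-2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\PP_0$ correspond to $b(x)=x$, and $\PP_1$ to the admissible function $x+\frac{u^2}2\sin(x/u)$. The limiting variances are $1$ and $(1+u/2)^{-2}\le1-u/2$. For $\mathcal E=\{\widehat\Sigma_{11}>1-u/4\}$, Markov's inequality gives $\PP_0(\mathcal E^c)\le1/10$ and $\PP_1(\mathcal E)\le1/10$.

Put $c_k=\frac{u^2}2\sin(\theta_{k-1}/u)$, and let $\widetilde\PP$ be the law obtained from the answers
\[
 Y_k=\theta_{k-1}+c_k\mathbf 1\Bigl\{\sum_{i\le k}c_i^2\le\tfrac14\Bigr\}+\xi_k .
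\]
The chain rule gives $\operatorname{KL}(\PP_0,\widetilde\PP)\le1/8$, so these laws are within $1/4$ in total variation. Let $\Omega$ be the event that \eqref{eq:explore} fails. On $\Omega$ we have $\sum_kc_k^2\le1/4$, so the densities of $\widetilde\PP$ and $\PP_1$ with respect to $\PP_0$ agree there. Consequently,
\[
 \tfrac1{10}\ge\PP_1(\mathcal E\cap\Omega)=\widetilde\PP(\mathcal E\cap\Omega)\ge\PP_0(\Omega)-\tfrac1{10}-\tfrac14,
\]
and $\PP_0(\Omega)<1/2$.
\end{proof}

\subsection{Joint accuracy and optimal sample size}
The two requirements together determine the complexity in each class.

\begin{theorem}\label{thm:complexity}
There is $\eps_0>0$ such that, for all $0<\eps,\rho\le\eps_0$,
\begin{align}
 \mathfrak N_{\rm mon}(\eps,\rho)&\asymp\eps^{-4}+\eps^{-2}\rho^{-4},\label{eq:Nmon}\\
 \mathfrak N_{\rm det}(\eps,\rho)&\asymp\eps^{-3}+\eps^{-4/3}\log^{2/3}(1/\eps)\,\rho^{-4},\label{eq:Ndet}\\
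 \mathfrak N_{\rm all}(\eps,\rho)&\asymp\eps^{-2}\log^2(1/\eps)+\eps^{-1}\rho^{-4}.\label{eq:Nall}
\end{align}
In each class, both accuracies are attainable for every budget above a constant multiple of the right-hand side.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:constructions}, with $\eps$ replaced by a small constant multiple of itself. For the lower bounds, suppose that $\Delta_n\le\eps$ and $r_n\le\rho$, and put $u=40\sqrt d\,\rho$. The first term in each formula is necessary by Corollary~\ref{cor:rates} and Theorem~\ref{thm:all}.

For a general method, the events in Lemma~\ref{lem:explore} and in Lemma~\ref{lem:local} with $t=0$ intersect. Inequality \eqref{eq:explore} forces $nu^2>u^{-2}$, that is, $u^2>\delta$. On the intersection,
\[
 u^{-2}<\frac{u^2}\delta\sum_{k<n}\min\{\theta_k^2,\delta\}
 \le\frac{u^2}\delta\,(2R_n(0)+2)\lesssim u^2\eps n,
\]
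where we used $\eps\sqrt n\gtrsim1$. This proves the lower bound in \eqref{eq:Nall}.

Under \ref{ass:steps}, Lemma~\ref{lem:explore} and Jensen's inequality give
\[
 u^{-2}\le2\sum_{k<n}\min\{v_k,u^2\},
\]
and \eqref{eq:TD} and \eqref{eq:BS} hold. For nonincreasing steps, Lemma~\ref{lem:info}(i) bounds the sum by $7B_n+T_n\lesssim\eps\sqrt n$. This gives the lower bound in \eqref{eq:Nmon}.

For arbitrary steps, use Lemma~\ref{lem:info}(ii) with $\kappa=\eps^{-1/8}$. Since $\eps\sqrt n\gtrsim\eps^{-1/2}\gtrsim\log(1/\eps)$, we obtain
\[
 u^{-2}\lesssim\eps^{3/4}\sqrt n+\frac{u\,\eps\,n^{3/4}}{\sqrt{\log(1/\eps)}}.
\]
Hence $n\gtrsim u^{-4}\min\{\eps^{-3/2},\eps^{-4/3}\log^{2/3}(1/\eps)\}$, which gives the lower bound in \eqref{eq:Ndet}.
\end{proof}

The gap between \eqref{eq:Nmon} and \eqref{eq:Ndet} has a simple source. Curvature biases the iterate only when steps are taken away from the minimizer. One larger step followed by a long pause moves the iterate by an almost centered amount, and the gradients collected during the pause reveal $G$. The optimal schedule in Appendix~\ref{app:constructions} repeats this many times, so that the added variance stays small.

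\appendix
\section{Expansion}\label{app:expansion}
In this appendix and in Appendix~\ref{app:constructions}, we fix a model in $\mathcal M$ and translate coordinates so that $\theta^\star=0$ and $|\theta_0|\le1$. Write $\filtr_k=\sigma(Z_1,\dots,Z_k)$ and
\[
 \eta_k=\eta(Z_k),\quad \chi_k=\eta_k+g(\theta_{k-1},Z_k),\quad
 \varrho(x)=\nabla f(x)-Gx,\quad \zeta_k=\varrho(\theta_{k-1})+g(\theta_{k-1},Z_k).
\]
Then $Y_k=\nabla f(\theta_{k-1})+\chi_k=G\theta_{k-1}+\eta_k+\zeta_k$.

\subsection{Moments and sensitivities}
For a function $X$ of $Z_1,\dots,Z_n$, let $X^{(i)}$ be its value when $Z_i$ is replaced by an independent copy $Z_i'$. We use the norm
\[
 [X]_p=\Bigl(\norm X_p^2+\sum_{i=1}^n\norm{X-X^{(i)}}_p^2\Bigr)^{1/2}.
\]
The following estimates control the iterates and the nonlinear remainder in this norm.

\begin{lemma}\label{lem:moments}
Let $X$ and $\theta_{k-1}$ be $\filtr_{k-1}$-measurable.
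\begin{enumerate}
\item[(i)] If $X'$ is $\filtr_k$-measurable and $\PE[X'\mid\filtr_{k-1}]=0$, then $[X+X']_4^2\le[X]_4^2+4[X']_4^2$.
\item[(ii)] We have $[\chi_k]_4^2\le10(\tau^2+L_2^2[\theta_{k-1}]_4^2)$.
\item[(iii)] If $\theta_k=\theta_{k-1}-\alpha_k\{Y_k-\lambda(\theta_{k-1}-X)\}$ with $0\le\lambda\le\mu/8$ and $0<\alpha_k\le\alpha_\star$, then
\[
 [\theta_k]_4^2\le(1-\mu\alpha_k)[\theta_{k-1}]_4^2+\lambda\alpha_k[X]_4^2+40\tau^2\alpha_k^2 .
\]
\item[(iv)] For adapted queries and deterministic matrices $K_k$,
\[
 \Bigl[\sum_kK_k\zeta_k\Bigr]_2\lesssim\sum_k|K_k|\,[\theta_{k-1}]_4^2+\Bigl(\sum_k|K_k|^2[\theta_{k-1}]_4^2\Bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Expanding the fourth power gives
\[
 |x+y|^4\le|x|^4+4|x|^2\langle x,y\rangle+8|x|^2|y|^2+3|y|^4 .
\]
Taking expectations and using Cauchy--Schwarz, $\norm{X+X'}_4^2\le\norm X_4^2+4\norm{X'}_4^2$. The same bound applies to $X-X^{(i)}$ and $X'-(X')^{(i)}$, conditionally on $(Z_j,Z_j')_{j<k}$. Summation proves (i).

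Conditioning in \ref{ass:noise} gives $[\eta_k]_4^2\le5\tau^2$ and $[g(\theta_{k-1},Z_k)]_4^2\le5L_2^2[\theta_{k-1}]_4^2$. This proves (ii).

For (iii), put $p=1-(\mu-\lambda)\alpha_k$ and $q=\lambda\alpha_k$. The map $x\mapsto x-\alpha_k(\nabla f(x)-\lambda x)$ fixes zero and is $p$-Lipschitz. With $a=[\theta_{k-1}]_4$, parts (i) and (ii) give
\begin{align*}
 [\theta_k]_4^2&\le(pa+q[X]_4)^2+40\alpha_k^2(\tau^2+L_2^2a^2)\\
 &\le\{(p+q)^2+40L_2^2\alpha_k^2\}a^2+q[X]_4^2+40\tau^2\alpha_k^2 .
\end{align*}
Since $p+q\le1-3\mu\alpha_k/4$ and $\alpha_k\le\alpha_\star$, the term in braces is at most $1-\mu\alpha_k$.

Finally, $|\varrho(x)-\varrho(y)|\le\frac{L_3}2(|x|+|y|)|x-y|$, so $[\varrho(\theta_{k-1})]_2\le L_3[\theta_{k-1}]_4^2$. For (iv), use the triangle inequality on these terms and iterate (i) on the terms containing $g$.
\end{proof}

\subsection{Gaussian approximation of the average}
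We use \citet[Corollary~2.3]{sz}. Let $W=\sum_kW_k$, where $W_k$ is a centered function of $Z_k$, and let $\Cov W=\Sigma\succeq\sigma I$ with $\sigma>0$. For every vector function $X$ of $Z_1,\dots,Z_n$, that result gives
\[
 \dc(W+X,N(0,\Sigma))\le\frac{259\sqrt d}{\sigma^{3/2}}\sum_k\PE|W_k|^3
 +\frac2\sigma\PE|W||X|+\frac2\sigma\sum_k\PE|W_k||X-X^{(k)}| .
\]
The eigenvalues of $\Sigma_\infty$ are bounded away from zero and infinity on $\mathcal M$. Apply Cauchy--Schwarz to the last two terms, and Pinsker's inequality to the two Gaussian laws. Whenever $|\Sigma-\Sigma_\infty|\le c$, we get
\begin{equation}\label{eq:BE}
 \dc(W+X,N(0,\Sigma_\infty))\lesssim|\Sigma-\Sigma_\infty|+\sum_k\PE|W_k|^3+[X]_2 .
\end{equation}

For a schedule with steps at most $\alpha_\star$, define
\begin{equation}\label{eq:w}
 q_k=Q_k(\mu),\qquad w_0=1,\qquad w_k=(1-\mu\alpha_k)w_{k-1}+\alpha_k^2 .
\end{equation}
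Note that $w_{k-1}\le2w_k$. Lemma~\ref{lem:moments}(iii) with $\lambda=0$ gives $[\theta_k]_4^2\lesssim w_k$ for SGD. This leads to a bound that needs no regularity of the schedule.

\begin{lemma}\label{lem:upper}
Under \ref{ass:steps} with $\max_k\alpha_k\le\alpha_\star$,
\[
 \Delta_n\lesssim\frac{D_n}n+\frac1{\sqrt n}\Bigl\{T_n+\sum_{k=1}^nq_kw_{k-1}+\Bigl(\sum_{k=1}^nq_k^2w_{k-1}\Bigr)^{1/2}\Bigr\}.
\]
If the right-hand side is bounded, then also $\norm{\bar\theta_n}_2\lesssim n^{-1/2}$.
\end{lemma}
\begin{proof}
The functions $A_k$ and $Q_k$ are polynomials in $h$ and can be evaluated at $G$. Unrolling the recursion gives $\sqrt n\,\bar\theta_n=W+X$, where
\[
 W=-\frac1{\sqrt n}\sum_kQ_k(G)\eta_k,\qquad
 X=\frac1{\sqrt n}\Bigl\{A_0(G)\theta_0-\sum_kQ_k(G)\zeta_k\Bigr\}.
\]
Put $E_k=GQ_k(G)-I$. By \eqref{eq:telescope}, $\sum_kE_k=-A_0(G)$. Diagonalizing $G$ shows that $|A_0(G)|\lesssim T_n$, $|Q_k(G)|\lesssim q_k$, and $\sum_k|E_k|^2\le dD_n$. Since $G\Cov(W)G=n^{-1}\sum_k(I+E_k)V(I+E_k)$,
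\[
 |\Cov W-\Sigma_\infty|\lesssim\frac{T_n+D_n}n,\qquad
 \sum_k\PE|W_k|^3\lesssim\frac{n+D_n^{3/2}}{n^{3/2}}.
\]
Lemma~\ref{lem:moments}(iv) bounds $[X]_2$, and the moment bound follows. For the bound on $\Delta_n$ we may assume that $(T_n+D_n)/n$ is small, and then \eqref{eq:BE} applies.
\end{proof}

The same tools apply to the method \eqref{eq:anchored}, whose linear part has covariance exactly $\Sigma_\infty$.

\begin{lemma}\label{lem:anchored}
The method \eqref{eq:anchored} satisfies $\Delta_n\lesssim n^{-1/2}\log(en)$ and $\norm{\bar\theta_n}_2\lesssim n^{-1/2}$.
\end{lemma}
\begin{proof}
Put $j_k=k_0+\min\{k,n-k\}$, $\omega_k=[\theta_k]_4^2$, and $\Gamma_k=\sum_{i\le k}Y_i$. We show that $\omega_k\lesssim1/j_k$. For $k\le m$, Lemma~\ref{lem:moments}(iii) gives
\begin{equation}\label{eq:omega}
 \omega_k\le(1-8/j_k)\omega_{k-1}+C/j_k^2 .
\end{equation}
If $K\ge C/7$ and $\omega_{k-1}\le K/(j_k-1)$, then \eqref{eq:omega} implies $\omega_k\le K/j_k$. Induction proves the claim for $k\le m$.

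By the triangle inequality and Lemma~\ref{lem:moments}(i) and (ii),
\[
 [\Gamma_{m+1}]_4\le L_1\sum_{k\le m}\omega_k^{1/2}+\Bigl[\sum_{k\le m+1}\chi_k\Bigr]_4\lesssim\sqrt n .
\]
Since $\omega_m\lesssim1/n$ and $\alpha_{m+1}\lesssim1/n$, it follows that $\omega_{m+1}\lesssim1/n$. For $k\ge m+2$ we have $\alpha_k/\alpha_{k-1}=1+\lambda\alpha_k$, so \eqref{eq:anchored} can be written as
\[
 \theta_k=\theta_{k-1}-\alpha_k\{Y_k-\lambda(\theta_{k-1}-\theta_m)\}.
\]
Moreover $\lambda\alpha_k\omega_m\lesssim j_k^{-2}$. Lemma~\ref{lem:moments}(iii) again gives \eqref{eq:omega}, with a larger $C$. The same induction, with a larger $K$, proves the claim up to $k=n$.

In particular, $\sum_k\omega_k\lesssim\log(en)$. Also $\Gamma_n=(\theta_m-\theta_n)/\alpha_n$ and $\alpha_n\asymp1$, so $[\Gamma_n]_4\lesssim1$. Summing $Y_k=G\theta_{k-1}+\eta_k+\zeta_k$ yields
\[
 \sqrt n\,\bar\theta_n=-\frac1{\sqrt n}\sum_kG^{-1}\eta_k+\frac1{\sqrt n}G^{-1}\Bigl(\Gamma_n-\sum_k\zeta_k\Bigr).
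\]
By Lemma~\ref{lem:moments}(iv), the second term has $[\cdot]_2$-norm at most $Cn^{-1/2}\log(en)$. This gives the moment bound, and \eqref{eq:BE} gives the bound on $\Delta_n$.
\end{proof}

\section{Technical bounds}
All statements in this appendix are deterministic and concern schedules satisfying \ref{ass:steps}. Thus $\alpha_k\le1/3$ and $e^{-2\alpha_k}\le1-\alpha_k\le e^{-\alpha_k}$.

\subsection{Arbitrary schedules}
Recall $v_k$ and $B_n$ from \eqref{eq:vB}, and put
\[
 t_k=\sum_{i=1}^k\alpha_i^2P_{i,k}(1-P_{i,k}).
\]
Then $t_0=0$ and $t_k=(1-\alpha_k)t_{k-1}+\alpha_k(1-\alpha_k)v_{k-1}$. Unrolling and summing gives
\begin{equation}\label{eq:tB}
 \sum_{k<n}t_k\le B_n .
\end{equation}
We first relate the total step length to the bias and to the excess variance.

\begin{lemma}\label{lem:det}
The following bounds hold.
\begin{enumerate}
\item[(i)] $S_n\lesssim B_n+T_n$.
\item[(ii)] $D_n\ge n/(1+S_n)^2$.
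\item[(iii)] If the last $m$ steps sum to at most $1/2$, then $D_n\ge m/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split $\{1,\dots,n-1\}$ into consecutive blocks $I_1,\dots,I_J$ with step sums in $[1,4/3]$, followed by a remainder with step sum below one. Then $S_n\le\frac43(J+1)$, so for (i) we may assume $J\ge3$.

If $i\in I_j$ and $k\in I_{j+2}$, then $e^{-8}\le P_{i,k}\le e^{-1}$. Also $\sum_{i\in I_j}\alpha_i^2\ge1/|I_j|$ by Cauchy--Schwarz. Using \eqref{eq:tB}, and then $x\ge1+\log x$ with a telescoping sum,
\[
 B_n\gtrsim\sum_{j=1}^{J-2}\frac{|I_{j+2}|}{|I_j|}\ge J-2-\log|I_1|-\log|I_2| .
\]
On $I_1\cup I_2$ we have $P_{0,k}\ge e^{-6}$, so $|I_1|+|I_2|\lesssim A_0\le T_n$. This proves (i).

By \eqref{eq:telescope} and Cauchy--Schwarz, $A_i\le\sqrt{(n-i)D_n}$. Summing \eqref{eq:telescope} gives
\[
 n=A_0+\sum_i\alpha_iA_i\le(1+S_n)\sqrt{nD_n},
\]
which is (ii). In (iii), $m/2\le A_{n-m}\le\sqrt{mD_n}$.
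\end{proof}

Next we bound the information about curvature that a schedule can collect.

\begin{lemma}\label{lem:info}
(i) If the steps are nonincreasing, then $\sum_{k<n}v_k\le7B_n+T_n$.

\noindent(ii) For every schedule, every $u>0$, and every $\kappa\ge2$,
\[
 \sum_{k<n}\min\{v_k,u^2\}\le\kappa^2B_n+S_n+u\sqrt{D_n\Bigl(1+\frac{2S_n}{\log\kappa}\Bigr)} .
\]
\end{lemma}
\begin{proof}
For (i), fix $k\ge1$ and let $j\ge1$ be the first index with $P_{j,k}>1/2$. Then $P_{j-1,k}\ge1/3$. Split the sums at $j$, and use monotonicity and $\alpha_iP_{i,k}=P_{i,k}-P_{i-1,k}$. This gives
\[
 v_k\le t_k+\alpha_j,\qquad
 t_k\ge\frac{\alpha_j}2(P_{j-1,k}-P_{0,k})\ge\frac{\alpha_j-P_{0,k}}6 .
\]
Hence $v_k\le7t_k+P_{0,k}$, and (i) follows from \eqref{eq:tB}.

For (ii), assign to each index $i$ the level $\ell(i)=\lfloor\log(1/P_{0,i})/\log\kappa\rfloor$. There are at most $1+2S_n/\log\kappa$ levels. Define $0\le\beta_i\le\alpha_i$ by requiring that, for every $i$,
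\[
 \sum_{j\le i,\ \ell(j)=\ell(i)}\beta_j^2=\min\Bigl\{u^2,\sum_{j\le i,\ \ell(j)=\ell(i)}\alpha_j^2\Bigr\}.
\]
Then $\sum_i\beta_i^2\le u^2(1+2S_n/\log\kappa)$.

Fix $k$, and write $P=P_{i,k}$ for $i\le k$. If $\ell(i)\le\ell(k)-2$, then $P\le1/2$, and so $P^2\le P(1-P)$. Otherwise $P\ge\kappa^{-2}$, and so $1\le P+\kappa^2P(1-P)$. By subadditivity of $\min\{\cdot,u^2\}$,
\[
 \min\{v_k,u^2\}\le\sum_{\substack{i\le k\\ \ell(i)\ge\ell(k)-1}}\beta_i^2
 +\sum_{\substack{i\le k\\ \ell(i)\le\ell(k)-2}}\alpha_i^2P_{i,k}^2
 \le\sum_{i\le k}\beta_i^2P_{i,k}+\kappa^2t_k .
\]
Sum over $k<n$ and use \eqref{eq:tB}. It remains to note that
\[
 \sum_i\beta_i^2A_i\le\sum_i\beta_iQ_i\le S_n+\Bigl(D_n\sum_i\beta_i^2\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Schedules without abrupt decreases}
For the upper bounds we need estimates on stretches where $1/\alpha_k$ grows slowly. Recall $q_k$ and $w_k$ from \eqref{eq:w}, and that $q_n=0$.

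\begin{lemma}\label{lem:regular}
Let $1\le a\le b\le n$, and suppose that $\delta_k:=1/\alpha_k-1/\alpha_{k-1}\le\mu/2$ for $a<k\le b$. Then, for $a\le k\le b$,
\[
 w_k\le\max\{w_a/\alpha_a,2/\mu\}\,\alpha_k,\qquad q_k\le\max\{q_b,2/\mu\}.
\]
If $b=n$, then for all $h\in[\mu,L_1]$,
\[
 \sum_{k=a}^n(hQ_k(h)-1)^2\lesssim\frac1{\alpha_n}+\sum_{k=a+1}^n\delta_k^2 .
\]
\end{lemma}
\begin{proof}
Let $K\ge2/\mu$. The hypothesis gives $(1-\mu\alpha_k)\alpha_{k-1}\le(1-\mu\alpha_k/2)\alpha_k$. Hence $w_{k-1}\le K\alpha_{k-1}$ implies $w_k\le K\alpha_k$. Similarly, $q_k\le K$ implies
\[
 A_{k-1}(\mu)\le1+K/\alpha_k-K\mu\le K/\alpha_{k-1}.
\]
Forward and backward induction prove the first two bounds.

Put $y_k=hA_k(h)-1/\alpha_k$ and $z_k=\alpha_ky_k=hQ_k(h)-1$. Then $y_{k-1}=(1-h\alpha_k)y_k+\delta_k$. By convexity,
\[
 y_{k-1}^2\le(1-h\alpha_k)y_k^2+\frac{\delta_k^2}{h\alpha_k}.
\]
Multiply by $\alpha_k$ and use $\alpha_k\ge\alpha_{k-1}-\mu\alpha_{k-1}^2/2$ to get
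\[
 \alpha_{k-1}y_{k-1}^2-\tfrac\mu2z_{k-1}^2\le\alpha_ky_k^2-\mu z_k^2+\delta_k^2/\mu .
\]
Sum over $a<k\le n$. Since $\alpha_ay_a^2\ge\mu z_a^2$ and $\alpha_ny_n^2=1/\alpha_n$, the last claim follows.
\end{proof}

\section{Methods attaining the joint complexity}\label{app:constructions}
We keep the conventions of Appendix~\ref{app:expansion}. All covariance estimators below are invariant under translation of the queries. The next lemma gives the upper bounds in Theorem~\ref{thm:complexity}.

\begin{lemma}\label{lem:constructions}
For sufficiently small $\eps$, one can achieve $\Delta_n\lesssim\eps$ and $r_n\lesssim u$ in each of the following cases.
\begin{enumerate}
\item[(a)] With a nonincreasing schedule, if $n\ge\eps^{-4}$ and $u=(\eps^2n)^{-1/4}$.
\item[(b)] With a deterministic schedule, if $n\ge\eps^{-3}$ and $u=(\eps n/\kappa)^{-1/4}$, where $\kappa=\eps^{-1/3}\log^{2/3}(1/\eps)$.
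\item[(c)] With a first-order method, if $n\ge\eps^{-2}\log^2(1/\eps)$ and $u=(\eps n)^{-1/4}$.
\end{enumerate}
\end{lemma}

We start with a common reduction. In every case $n^{-1/4}\le u\le\eps^{1/4}$. Let $\mathcal I$ be a deterministic set of indices over which the mean of $\norm{\theta_{k-1}}_2^2$ is at most $Cu^2$. Since $\norm{Y_k-\eta_k}_2\lesssim\norm{\theta_{k-1}}_2$,
\begin{equation}\label{eq:V}
 \frac1{|\mathcal I|}\sum_{k\in\mathcal I}Y_kY_k^\top=V+O_{L^2}(|\mathcal I|^{-1/2})+O_{L^1}(u).
\end{equation}
This will apply to $\mathcal I=\{1,\dots,n\}$, so that $\widehat V=n^{-1}\sum_kY_kY_k^\top=V+O_{L^1}(u)$. Let $\mathcal G$ be the compact convex set of symmetric matrices with spectrum in $[\mu,L_1]$. It suffices to construct
\begin{equation}\label{eq:G}
 \widehat G\in\mathcal G\quad\text{with}\quad\widehat G=G+O_{L^1}(u),
\end{equation}
because $\widehat\Sigma=\widehat G^{-1}\widehat V\widehat G^{-1}$ satisfies $|\widehat\Sigma-\Sigma_\infty|\lesssim|\widehat G-G|+|\widehat V-V|$.

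\subsection{Nonincreasing steps}
\begin{proof}[Proof of Lemma~\ref{lem:constructions}(a)]
Let $\ell=\lceil\sqrt n/\eps\rceil\le2\eps n$, and take
\[
 1/\alpha_k=1/\alpha_\star+\tfrac\mu2\min\{k,\ell\}.
\]
Then $S_n\lesssim\log n+n/\ell\lesssim\eps\sqrt n$. Lemma~\ref{lem:regular} gives $q_k\le2/\mu$, $T_n\lesssim1$, $D_n\lesssim\ell$, and $w_k\lesssim\alpha_k$. By Lemma~\ref{lem:upper}, $\Delta_n\lesssim\eps$ and $\norm{\bar\theta_n}_2\lesssim n^{-1/2}$. The final step size $a=\alpha_\ell\asymp\eps/\sqrt n$ satisfies $a\lesssim u^2\asymp1/(na)$. In particular, \eqref{eq:V} applies to $\widehat V$.

Write $\langle\cdot\rangle$ for the mean over $\ell<k\le n$. Average the identity
\[
 \theta_k\theta_k^\top-\theta_{k-1}\theta_{k-1}^\top=-a(Y_k\theta_{k-1}^\top+\theta_{k-1}Y_k^\top)+a^2Y_kY_k^\top
\]
and divide by $a^2$. The left side telescopes to $O_{L^1}(1/(na))$. By \eqref{eq:V},
\[
 a^{-1}\langle Y_k\theta_{k-1}^\top+\theta_{k-1}Y_k^\top\rangle=V+O_{L^1}(u).
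\]
We now substitute $Y_k=G\theta_{k-1}+\varrho(\theta_{k-1})+\chi_k$. Orthogonality of martingale differences and $\norm{\theta_{k-1}}_4^2\lesssim a$ give
\[
 a^{-1}\langle\chi_k\theta_{k-1}^\top\rangle=O_{L^2}((na)^{-1/2}),\qquad
 a^{-1}\langle\varrho(\theta_{k-1})\theta_{k-1}^\top\rangle=O_{L^1}(\sqrt a).
\]
The observable matrix $\widehat C=a^{-1}\langle(\theta_{k-1}-\bar\theta_n)(\theta_{k-1}-\bar\theta_n)^\top\rangle$ differs from $a^{-1}\langle\theta_{k-1}\theta_{k-1}^\top\rangle$ by $O_{L^1}((na)^{-1/2})$. Therefore
\begin{equation}\label{eq:lyap}
 G\widehat C+\widehat CG=V+O_{L^1}(u).
\end{equation}

Let $\widehat G$ be a measurable minimizer of $|K\widehat C+\widehat CK-\widehat V|$ over $K\in\mathcal G$, and put $E=\widehat G-G$. Comparing with $K=G$ gives $E\widehat C+\widehat CE=O_{L^1}(u)$.

For symmetric $K\succeq cI$, diagonalization shows that $|KX+XK|\ge2c|X|$ for every matrix $X$. The matrix $C_\star=\int_0^\infty e^{-sG}Ve^{-sG}ds$ solves $GC_\star+C_\star G=V$ and satisfies $C_\star\succeq\nu I/(2L_1)$. Hence \eqref{eq:lyap} gives $\widehat C=C_\star+O_{L^1}(u)$. Since $E$ is bounded, $EC_\star+C_\star E=O_{L^1}(u)$, and \eqref{eq:G} follows.
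\end{proof}

\subsection{Cyclic steps}
\begin{proof}[Proof of Lemma~\ref{lem:constructions}(b)]
\emph{The schedule.} For small $\eps$, the number $\kappa$ is large and $u\kappa\le\kappa^{5/4}\eps^{1/2}\le1$. Put $m=\lceil\kappa u^{-2}\rceil$ and $J=\lceil u^{-2}/\kappa\rceil$. Then
\begin{equation}\label{eq:sizes}
 mu^2\asymp\kappa,\qquad J\ge1/u,\qquad Jm\asymp u^{-4}=\eps n/\kappa .
\end{equation}
The schedule starts with $J$ cycles. Each has three parts.
\begin{itemize}
\item A \emph{cooling} with steps $2/(\mu j)$ for $j=j_0,\dots,m$. Here $j_0=\lceil2/(\mu\alpha_\star)\rceil$ in the first cycle and $j_0=\lceil u^{-2}\rceil$ in the others.
\item A \emph{kick}, which is one step of size $u$.
\item A \emph{pause} of $m$ steps of size $m^{-2}$.
\end{itemize}
The cycles use $n_0\le3Jm\le n/2$ steps. The final stretch follows \eqref{eq:mirror} with horizon $n-n_0$. For small $\eps$, all steps are at most $\alpha_\star$. Lemma~\ref{lem:regular} applies to each cooling and to the final stretch.

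\emph{The weights.} On the final stretch $q_k\le2/\mu$, so $A_{n_0}(\mu)\le C\le m$. Suppose that $A_k(\mu)\le m$ at the last index of a cycle. Then $A_k(\mu)\le3m$ on its pause, at its kick, and at its last cooling index. Lemma~\ref{lem:regular} gives $q_k\le6/\mu$ throughout the cooling. At the index preceding the cycle, we therefore have $A_k(\mu)\le3j_0+1\le m$. By backward induction, $T_n\lesssim1$ and
\[
 q_k\lesssim1\ \text{in coolings},\qquad q_k\le3um\ \text{at kicks},\qquad q_k\le3/m\ \text{in pauses}.
\]

\emph{The moments.} Lemma~\ref{lem:regular} gives $w_k\le K\alpha_k$ on the first cooling, for a constant $K\ge2/\mu$. Suppose that this bound holds on some cooling. From its end through the following pause, and at the first step of the next cooling if there is one,
\[
 w_k\le\frac{2K}{\mu m}+u^2+m^{-3}+\Bigl(\frac{2u^2}\mu\Bigr)^2\le2u^2 .
\]
That first step has size at least $u^2/\mu\ge2u^2$, so the bound $w_k\le K\alpha_k$ carries over to the next cooling. On the final stretch, likewise, $w_k\lesssim\alpha_k$. Thus $w_{k-1}\lesssim1/m$ at kicks and $w_{k-1}\lesssim u^2$ in pauses. Also $n^{-1}\sum_kw_k\lesssim u^2+n^{-5/6}\lesssim u^2$, so \eqref{eq:V} applies to $\widehat V$.

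\emph{Gaussian approximation.} The steps sum to $O(\log n)$ in the first cooling, to $O(\log\kappa)$ in each later one, and to $O(n^{1/6})$ on the final stretch. To bound $D_n$, use $(hQ_k(h)-1)^2\lesssim1+q_k^2$ on the cycles and Lemma~\ref{lem:regular} on the final stretch. We obtain
\[
 \sum_kq_kw_{k-1}\lesssim n^{1/6}+J\log\kappa,\qquad
 \sum_kq_k^2w_{k-1}\lesssim n^{1/6}+J\kappa,\qquad
 D_n\lesssim n^{2/3}+Jm\kappa .
\]
By \eqref{eq:sizes}, the choice of $\kappa$, and $n\ge\eps^{-3}$,
\[
 \frac{J\log\kappa}{\sqrt n}\asymp\frac{\sqrt\eps\,\log\kappa}{\kappa^{3/2}}\lesssim\eps,\qquad
 \frac{J\kappa}n\asymp\sqrt{\frac\eps{\kappa n}}\le\eps^2,\qquad
 \frac{Jm\kappa}n\asymp\eps .
\]
Lemma~\ref{lem:upper} now gives $\Delta_n\lesssim n^{-1/3}+\eps\lesssim\eps$.

\emph{Estimation of $G$.} Let $k_j$ be the index of the $j$th kick, and put $x_j=\theta_{k_j-1}$ and $y_j=Y_{k_j}$. Let $\bar y_j$ and $\bar\chi_j$ be the means of $Y_k$ and $\chi_k$ over the following pause. Define
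\[
 \widehat C=\frac1J\sum_jy_jy_j^\top,\qquad \widehat R=-\frac1{Ju}\sum_j\bar y_jy_j^\top .
\]
During the pause, $\theta_{k-1}=x_j-uy_j+O_{L^2}(1/m)$ and $\varrho(\theta_{k-1})=O_{L^2}(u^2)$. Hence $\bar y_j=-uGy_j+Gx_j+\bar\chi_j+O_{L^2}(u^2)$, and
\[
 G\widehat C-\widehat R=\frac1{Ju}\sum_j(Gx_j+\bar\chi_j)y_j^\top+O_{L^1}(u).
\]
The moment bounds and Lemma~\ref{lem:moments}(i) and (ii) give $\norm{x_j}_4+\norm{\bar\chi_j}_4\lesssim m^{-1/2}$. The $j$th summand is therefore $O_{L^2}(m^{-1/2})$, and it is determined before the next kick. Its conditional mean given $\filtr_{k_j-1}$ is $Gx_j\nabla f(x_j)^\top=O_{L^1}(1/m)$. By orthogonality of the centered summands,
\[
 \norm{G\widehat C-\widehat R}_1\lesssim\frac1{u\sqrt{Jm}}+\frac1{um}+u\lesssim u .
\]
Let $\widehat G$ be the projection of $\widehat R\widehat C^{-1}$ onto $\mathcal G$, with $\widehat G=I$ if $\widehat C$ is singular. If $|\widehat C-V|\le\nu/2$, then $|\widehat G-G|\lesssim|G\widehat C-\widehat R|$. By \eqref{eq:V} and the inequalities of Chebyshev and Markov, the complementary event has probability at most $C(1/J+u)\lesssim u$. Since $\mathcal G$ is bounded, \eqref{eq:G} follows.
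\end{proof}

\subsection{General queries}
\begin{proof}[Proof of Lemma~\ref{lem:constructions}(c)]
Put $\ell=\lceil\eps n\rceil$ and $n'=n-(d+1)\ell\ge n/2$. Run \eqref{eq:anchored} with budget $n'$, and let $\hat\theta$ be its output. By Lemma~\ref{lem:anchored}, $\norm{\hat\theta}_2\lesssim n^{-1/2}$, and the convex distance between $\sqrt n\,\hat\theta$ and $N(0,(n/n')\Sigma_\infty)$ is at most $Cn^{-1/2}\log(en)\lesssim\eps$. Since $n/n'-1\lesssim\eps$, Pinsker's inequality gives $\Delta_n\lesssim\eps$.

Spend the remaining budget on $\ell$ queries at each of the points $\hat\theta,\hat\theta+ue_1,\dots,\hat\theta+ue_d$, where $e_j$ are the coordinate vectors. Each such point $x$ satisfies $\norm x_2\lesssim u$. The first $n'$ queries have second moments summing to $O(\log n)$, so \eqref{eq:V} applies to $\widehat V$. The mean of the answers at $x$ is
\[
 Gx+O_{L^1}\bigl(\norm x_2^2+\ell^{-1/2}\bigr)=Gx+O_{L^1}(u^2).
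\]
Subtracting the mean at $\hat\theta$ from the mean at $\hat\theta+ue_j$ and dividing by $u$ gives $Ge_j+O_{L^1}(u)$. Projecting the matrix with these columns onto $\mathcal G$ yields \eqref{eq:G}.
\end{proof}

\end{document}
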